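\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}{Algorithm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}_{C^*}}

\begin{document}

\title{A short convergence proof for the inexact Levenberg--Marquardt method with feasible inexact projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the inexact Levenberg--Marquardt method with feasible inexact projections of de Oliveira and Oliveira converges locally with order $1+\sigma/2$ under an error bound, where $\sigma$ is the exponent of the regularization parameter. One elementary inequality, applied three times, controls an iteration. A sequence of nested balls then gives localization, convergence and the rate of the iterates together. The original statement omits two conditions and is false without them. We add them, and show by a one-dimensional example that neither can be weakened in general.
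\end{abstract}

\section{Introduction}

Let $\Omega\subset\R^n$ be open, $f:\Omega\to\R^m$ locally Lipschitz continuous, and $C\subset\Omega$ closed and convex. This paper concerns the constrained equation
\begin{equation}\label{eq:prob}
x\in C,\qquad f(x)=0,
\end{equation}
whose solution set $C^*$ is assumed to be nonempty. Its solutions need not be isolated.

The Levenberg--Marquardt method \cite{Lev,Mar} is well suited to this situation. Yamashita and Fukushima \cite{YF} showed that its fast local convergence survives when nonsingularity is replaced by an error bound. Their analysis was extended to inexact linear solves in \cite{DYF,FSW}, to convex constraints in \cite{KYF,BF}, and to H\"older-type assumptions in \cite{AAFV,SRA}. The feasible inexact projections of \cite{OFS} were brought into the method in \cite{GGO}.

De Oliveira and Oliveira \cite{OO} allow errors both in the linear system and in the projection. Their method, ILMM-IP, uses a regularization parameter $\mu_k=\eta\|V_k^Tf(x_k)\|^\sigma$ with $V_k\in\partial f(x_k)$, and bounded projection tolerances $\theta_k$. Their main result \cite[Theorems 14 and 15]{OO} says that, from a start near a solution, the distances $\dist(x_k)$ tend to zero and the iterates tend to a solution, both with order $1+\sigma/2$.

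That statement cannot be proved as printed, because it is false (Example~\ref{ex}). It needs two further conditions:
\[
\sigma\le 2p\qquad\text{and}\qquad \theta_k=O\big(\dist(x_k)^{\sigma/2}\big),
\]
where $1+p$ is the order of the linearization error of $f$. The first is used tacitly in \cite[Lemma 11]{OO}. The second repairs the proof of \cite[Lemma 12]{OO}, where a negative power of $\dist(x_k)$ is treated as bounded. In our example both conditions are necessary for the claimed order. Under them we prove all the conclusions, with a weaker restriction on the linear residual and with our own explicit radius, since the radius in \cite{OO} depends on the faulty step.

Our aim is a simpler proof. The closest arguments, those of \cite{OO,GGO,SRA}, compare each inexact operation with its exact counterpart, using bounds on inverse matrices or the nonexpansiveness of the projection. They then sum a series to keep the iterates in a neighborhood, prove convergence, and make a further estimate for the rate of the iterates. We test each inexact operation directly against a solution, so that the regularization parameter, the linear system and the projection all become instances of Lemma~\ref{lem:basic}. One inclusion of balls replaces the remaining stages. No exact step, inverse matrix, singular value or series appears.

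Several ingredients have a history. The plan of bounding the step and the new distance by the old distance is that of \cite{YF}; see \cite{Fis} for an abstract framework. The lower bound for $\|V_k^Tf(x_k)\|$ occurs in \cite{AAFV,OO,SRA}, and the projection estimate is a case of \cite[Proposition 1]{GGO}. Absorbing a residual into the center of a proximal step is familiar from \cite{Roc}. The nested balls express the classical majorant idea, in the form used in Caristi's theorem \cite{Car}. We claim only the resulting shorter argument and the correction of the statement.

Section~\ref{sec:not} fixes the notation and proves the elementary inequality. Section~\ref{sec:main} recalls the method and contains the whole convergence proof. Section~\ref{sec:sharp} examines the sharpness of the result, and Section~\ref{sec:con} concludes.

\section{Notations and definitions}\label{sec:not}

Norms of vectors are Euclidean, matrices carry the induced norm, and $B_\delta(x)$ is the closed ball with center $x$ and radius $\delta\ge0$. We write $\dist(x)$ for the distance from $x$ to the closed set $C^*$, and $\bar x$ for a point of $C^*$ nearest to $x$. For a sequence of iterates we abbreviate
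\[
s_k:=\dist(x_k).
\]

\begin{definition}[\cite{Cla}]
The Clarke generalized Jacobian $\partial f(x)$ is the convex hull of all limits of $f'(z_j)$, where $z_j\to x$ and $f$ is differentiable at each $z_j$.
\end{definition}

In particular, if $f$ is $L$-Lipschitz near $x$, then $\|V\|\le L$ for all $V\in\partial f(x)$. Our only tool is the following.

\begin{lemma}\label{lem:basic}
If $\langle u,u-v\rangle\le\epsilon$ with $\epsilon\ge0$, then $\|u\|\le\|v\|+\sqrt\epsilon$.
\end{lemma}
\begin{proof}
If $\|u\|>\|v\|$, then $(\|u\|-\|v\|)^2\le\|u\|(\|u\|-\|v\|)\le\langle u,u-v\rangle\le\epsilon$.
\end{proof}

\section{The method and its local convergence}\label{sec:main}

We first recall the method of \cite{OO}.

\begin{definition}\label{def:proj}
Let $\epsilon\ge0$. A point $y_+\in C$ is an $\epsilon$-projection of $y\in\R^n$ onto $C$ if $\langle y-y_+,z-y_+\rangle\le\epsilon$ for all $z\in C$.
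\end{definition}

\medskip\hrule
\begin{algorithm}[ILMM-IP]\leavevmode
\begin{description}
\item[Step 0.] Fix $\eta>0$, $\sigma\in(0,1)$, $\theta>0$ and $x_0\in C$. Put $k=0$.
\item[Step 1.] Stop if $f(x_k)=0$.
\item[Step 2.] Pick $V_k\in\partial f(x_k)$, put $\mu_k=\eta\|V_k^Tf(x_k)\|^\sigma$, and find $d_k$ with
\begin{equation}\label{eq:sys}
(V_k^TV_k+\mu_kI_n)d_k=-V_k^Tf(x_k)+r_k,
\end{equation}
where the residual $r_k$ is subject to (H3) below.
\item[Step 3.] Pick $\theta_k\in[0,\theta)$, and let $x_{k+1}$ be any $\theta_k^2\|d_k\|^2$-projection of $x_k+d_k$ onto $C$. Increase $k$ by one and return to Step 1.
\end{description}
\end{algorithm}
\hrule\medskip

If the method stops, we continue the sequence as a constant one. We use the following assumptions, in which $\tau,\omega>0$, $\nu,\kappa\ge0$ and $p\in[0,1]$ are constants.
\begin{itemize}
\item[\textbf{(H0)}] A solution $x_*\in C^*$ is fixed.
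\item[\textbf{(H1)}] $\|f(y)-f(x)-V(y-x)\|\le\tau\|y-x\|^{1+p}$ for all $x,y$ near $x_*$ and all $V\in\partial f(x)$.
\item[\textbf{(H2)}] $\omega\dist(x)\le\|f(x)\|$ for all $x$ near $x_*$.
\item[\textbf{(H3)}] $\|r_k\|\le\nu\mu_ks_k$ whenever $x_k$ is near $x_*$.
\item[\textbf{(H4)}] $\sigma\le2p$.
\item[\textbf{(H5)}] $\theta_k\le\kappa s_k^{\sigma/2}$ whenever $x_k$ is near $x_*$.
\end{itemize}
Here ``near $x_*$'' means in a ball $B_{\delta_0}(x_*)\subset\Omega$. We take $\delta_0\in(0,1]$ so small that $f$ is $L$-Lipschitz on this ball.

\begin{remark}
Assumptions (H0)--(H2) are those of \cite{OO}. The residual condition there is $\|r_k\|\le\mu_ks_k^{1+\sigma/2}$, which implies (H3) with $\nu=1$. Assumptions (H4) and (H5) are the two missing conditions. Both (H3) and (H5) can be enforced without knowing $C^*$: since $\|f(x_k)\|\le Ls_k$ close to $x_*$, it suffices to require $\|r_k\|\le\mu_k\|f(x_k)\|$ and $\theta_k\le\|f(x_k)\|^{\sigma/2}$.
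\end{remark}

Define
\[
a:=\eta\Big(\frac{\omega^2}{4}\Big)^{\sigma},\quad b:=\eta L^{2\sigma},\quad
c_0:=\sqrt{\frac{\tau^2}{a}+(1+\nu)^2},\quad c_1:=c_0+\nu,\quad
c_2:=\frac{c_0\sqrt b+\tau c_1^{1+p}}{\omega},
\]
and note that $c_1\ge1$. The next lemma describes one iteration.

\begin{lemma}\label{lem:step}
Assume (H0)--(H4), and let $\delta>0$ satisfy $(1+c_1)\delta\le\delta_0$ and $\tau\delta^p\le\omega/2$. If $x_k\in B_\delta(x_*)\cap C$ is not a solution, then $\mu_k>0$, so the iteration can be carried out, and
\begin{equation}\label{eq:step}
\|x_{k+1}-x_k\|\le(1+\theta)c_1s_k,\qquad
s_{k+1}\le\big(c_1\theta_k+c_2s_k^{\sigma/2}\big)s_k .
\end{equation}
\end{lemma}
\begin{proof}
We drop the index $k$ from $x,s,V,\mu,d,r$, and put $e:=\bar x-x$ and $w:=f(x)+Ve$. Then $0<\|e\|=s\le\delta\le1$ and $\bar x\in B_{2\delta}(x_*)\subset B_{\delta_0}(x_*)$. Since $f(\bar x)=0$, (H1) gives
\[
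\|w\|\le\tau s^{1+p}\le\omega s/2 .
\]

\emph{The parameter.} We have $\langle f(x),f(x)-w\rangle=-\langle V^Tf(x),e\rangle\le s\|V^Tf(x)\|$. By (H2) and Lemma~\ref{lem:basic},
\[
\omega s\le\|f(x)\|\le\omega s/2+\sqrt{s\|V^Tf(x)\|}.
\]
Hence $\|V^Tf(x)\|\ge\omega^2s/4$. Also $\|V^Tf(x)\|\le L\|f(x)-f(\bar x)\|\le L^2s$. Therefore
\begin{equation}\label{eq:mu}
as^\sigma\le\mu\le bs^\sigma .
\end{equation}

\emph{The linear system.} Put $g:=f(x)+Vd$ and $h:=r/\mu$, so that $\|h\|\le\nu s$ by (H3). Equation \eqref{eq:sys} reads $V^Tg+\mu(d-h)=0$. Taking the inner product with $d-e$ and using $V(d-e)=g-w$, we get
\[
\langle g,g-w\rangle+\mu\langle d-h,d-e\rangle=0 .
\]
This says that $\langle u,u-v\rangle=0$ for $u=(g,\sqrt\mu\,(d-h))$ and $v=(w,\sqrt\mu\,(e-h))$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:energy}
\|g\|^2+\mu\|d-h\|^2\le\|w\|^2+\mu\|e-h\|^2\le\tau^2s^{2+2p}+\mu(1+\nu)^2s^2\le c_0^2\mu s^2,
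\end{equation}
because $s^{2p}\le s^\sigma\le\mu/a$ by (H4) and \eqref{eq:mu}. Thus $\|d\|\le c_1s$ and $\|g\|\le c_0\sqrt b\,s^{1+\sigma/2}$. In particular $y:=x+d\in B_{\delta_0}(x_*)$, and (H2), (H1) and (H4) give
\begin{equation}\label{eq:y}
\dist(y)\le\frac{\|f(y)\|}{\omega}\le\frac{\|g\|+\tau\|d\|^{1+p}}{\omega}\le c_2s^{1+\sigma/2}.
\end{equation}

\emph{The projection.} For $z\in C$, Definition~\ref{def:proj} says that $\langle u,u-v\rangle\le\theta_k^2\|d\|^2$ for $u=x_{k+1}-z$ and $v=y-z$. By Lemma~\ref{lem:basic},
\begin{equation}\label{eq:proj}
\|x_{k+1}-z\|\le\|y-z\|+\theta_k\|d\|\le\|y-z\|+\theta_kc_1s .
\end{equation}
The choices $z=x$ and $z=\bar y$ give the two inequalities in \eqref{eq:step}.
\end{proof}

We now prove convergence. For this, (H5) may be replaced by a small constant bound on the tolerances, as in \cite{GGO}.

\begin{theorem}\label{thm:conv}
Assume (H0)--(H4), and either (H5) or $c_1\theta<1$. There are $\hat\delta,K>0$ and $\gamma\in(0,1)$ with the following property. For $x_0\in B_{\hat\delta}(x_*)\cap C$ the ILMM-IP is well defined, and any sequence it generates converges to a point $x_\infty\in C^*$, with
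\begin{equation}\label{eq:comp}
s_{k+1}\le\gamma s_k\qquad\text{and}\qquad s_k\le\|x_k-x_\infty\|\le Ks_k\qquad\text{for all }k\ge0.
\end{equation}
\end{theorem}
\begin{proof}
In either case we can fix $\gamma\in(0,1)$ and $\delta$ as in Lemma~\ref{lem:step} such that $c_1\theta_k+c_2s_k^{\sigma/2}\le\gamma$ whenever $x_k\in B_\delta(x_*)$. Put
\[
K:=\frac{(1+\theta)c_1}{1-\gamma},\qquad \hat\delta:=\frac{\delta}{1+K},\qquad D_k:=B_{Ks_k}(x_k).
\]
If $x_k\in B_\delta(x_*)$, then \eqref{eq:step} gives $s_{k+1}\le\gamma s_k$ and
\[
\|x_{k+1}-x_k\|+Ks_{k+1}\le\big((1+\theta)c_1+K\gamma\big)s_k=Ks_k,
\]
so $D_{k+1}\subset D_k$. (This is trivial if the method has stopped.) Since $s_0\le\hat\delta$, we have $D_0\subset B_\delta(x_*)$, and by induction
\[
B_\delta(x_*)\supset D_0\supset D_1\supset D_2\supset\cdots .
\]
These compact balls have a common point $x_\infty$, and $\|x_k-x_\infty\|\le Ks_k\le K\gamma^ks_0\to0$. As $s_k\to0$ and $C^*$ is closed, $x_\infty\in C^*$. Hence also $s_k\le\|x_k-x_\infty\|$.
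\end{proof}

Both rates follow at once.

\begin{theorem}\label{thm:rate}
Assume (H0)--(H5), let $x_0\in B_{\hat\delta}(x_*)\cap C$, and put $c_3:=c_1\kappa+c_2$. Then $\{\dist(x_k)\}$ converges to zero and $\{x_k\}$ converges to $x_\infty\in C^*$, both with order $1+\sigma/2$. More precisely, for all $k\ge0$,
\[
s_{k+1}\le c_3s_k^{1+\sigma/2},\qquad \|x_{k+1}-x_\infty\|\le Kc_3\|x_k-x_\infty\|^{1+\sigma/2}.
\]
\end{theorem}
\begin{proof}
All iterates lie in $B_\delta(x_*)$, so the first inequality follows from \eqref{eq:step} and (H5). The second follows from the first and \eqref{eq:comp}.
\end{proof}

\section{Sharpness of the results}\label{sec:sharp}

Nothing in this section is needed for the proof above. We begin with the example that rules out the original statement.

\begin{example}\label{ex}
Let $\Omega=\R$, $C=[0,\infty)$ and $f(x)=x+x|x|^p$ with $p\in(0,1]$, so that $C^*=\{0\}$. The derivative $f'(x)=1+(1+p)|x|^p$ is $p$-H\"older continuous, so (H1) holds, and (H2) holds with $\omega=1$. Solve \eqref{eq:sys} exactly. All assumptions of \cite{OO} are then satisfied. For $x_k>0$,
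\[
d_k=-\frac{V_kf(x_k)}{V_k^2+\mu_k},\qquad
y_k:=x_k+d_k=\frac{pV_kx_k^{1+p}+\mu_kx_k}{V_k^2+\mu_k}>0 .
\]
Choose $x_{k+1}:=\max\{y_k,\theta_k|d_k|\}$. This is admissible in Step 3. Indeed, this is clear if $x_{k+1}=y_k$, and otherwise
\[
(y_k-x_{k+1})(z-x_{k+1})\le(x_{k+1}-y_k)x_{k+1}\le x_{k+1}^2=\theta_k^2d_k^2\qquad\text{for all }z\ge0 .
\]
For every $x_0>0$ all iterates are positive. If $x_k\to0$, then $V_k\to1$, $\mu_k\sim\eta x_k^\sigma$ and $|d_k|\sim x_k$, so
\begin{equation}\label{eq:ex}
\frac{x_{k+1}}{x_k}=(1+o(1))\max\big\{\theta_k,\ px_k^p+\eta x_k^\sigma\big\}.
\end{equation}
Consequently, convergence with order $1+\sigma/2$ forces both $\sigma\le2p$ and $\theta_k=O(x_k^{\sigma/2})$. These are (H4) and (H5).

In particular, a constant tolerance $\theta_k\equiv\bar\theta>0$, which \cite{OO} permits, gives at best linear convergence. If $\bar\theta>1$, the sequence does not converge to the solution for any $x_0>0$. If $p<\sigma/2$, the claimed order fails even with exact projections. This also covers the exponent $0$ in (H1), since (H1) for a positive exponent implies it for the exponent $0$.
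\end{example}

The example has its solution on the boundary of $C$, and it diverges only for large tolerances. The next two remarks show that both features are essential.

\begin{remark}
\emph{If $x_*$ is interior to $C$, Theorems~\ref{thm:conv} and~\ref{thm:rate} hold under (H0)--(H4) alone, for every $\theta$ and with a different $c_3$.} Let $B_{2\beta}(x_*)\subset C$ with $\beta>0$, and require also $(1+(1+\theta)c_1)\delta\le\beta$. In Lemma~\ref{lem:step} we then have $x_{k+1}\in B_\beta(x_*)$, so $B_\beta(x_{k+1})\subset C$. Maximizing over $z$ in this ball in Definition~\ref{def:proj} gives $\beta\|y-x_{k+1}\|\le\theta^2c_1^2s_k^2$. By \eqref{eq:y}, $s_{k+1}\le c_3s_k^{1+\sigma/2}$ with $c_3=c_2+\theta^2c_1^2/\beta$. This inequality is the only use of (H5) in the two proofs.
\end{remark}

\begin{remark}
\emph{If $\sigma<2p$ and $\|r_k\|\le\mu_ks_k^{1+\sigma/2}$, as in \cite{OO}, then Theorem~\ref{thm:conv} holds without (H5) for every $\theta<1$.} In this case $\|h\|\le\delta^{\sigma/2}s$ and $s^{2p}\le\delta^{2p-\sigma}\mu/a$ in \eqref{eq:energy}. So in the constants we may replace $\nu$ by $\delta^{\sigma/2}$ and $\tau^2/a$ by $\delta^{2p-\sigma}\tau^2/a$. Then $c_1\to1$ as $\delta\to0$, and $c_1\theta<1$ for small $\delta$. By Example~\ref{ex}, the threshold $1$ cannot be raised.
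\end{remark}

Finally, a fourth use of Lemma~\ref{lem:basic} gives the exact order. Improvements of this kind were obtained for smooth unconstrained equations in \cite{FY}, by means of the singular value decomposition; see also \cite{FSW,BF}.

\begin{remark}
\emph{Assume (H0)--(H4) and $\theta_k=O(s_k^q)$, where $q:=\min\{p,\sigma\}\ge\sigma/2$. Then both sequences in Theorem~\ref{thm:rate} converge with order $1+q$.} Require also $(1+3c_1)\delta\le\delta_0$. In the notation of the proof of Lemma~\ref{lem:step}, put $t:=\dist(y)$ and $w':=f(x)+V(\bar y-x)$. Since $\|\bar y-x\|\le s+2\|d\|\le3c_1s$, (H1) gives $\|w'\|\le\tau(3c_1s)^{1+p}$. By \eqref{eq:energy},
\[
\langle g,g-w'\rangle=\langle V^Tg,y-\bar y\rangle\le\mu\|d-h\|\,t\le c_0\mu st .
\]
Hence, by \eqref{eq:y} and Lemma~\ref{lem:basic},
\[
\omega t\le\|g\|+\tau\|d\|^{1+p}\le2\tau(3c_1s)^{1+p}+\sqrt{c_0\mu st}
\le2\tau(3c_1s)^{1+p}+\frac{\omega t}{2}+\frac{c_0\mu s}{2\omega}.
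\]
By \eqref{eq:mu}, $t=O(s^{1+q})$. Now \eqref{eq:proj} gives $s_{k+1}=O(s_k^{1+q})$, and \eqref{eq:comp} transfers this order to the iterates. By \eqref{eq:ex}, no higher order holds in general.
\end{remark}

\section{Conclusions}\label{sec:con}

The local convergence of the ILMM-IP, with order $1+\sigma/2$ for both the distances and the iterates, follows from one elementary inequality and one inclusion of balls. The statement of \cite{OO} must be supplemented by $\sigma\le2p$ and, at boundary solutions, by $\theta_k=O(\dist(x_k)^{\sigma/2})$. We make no convergence claim for $\sigma>2p$, where that order fails. For unconstrained equations, lower orders in part of that range are proved in \cite{SRA}.

\end{document}
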